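# Marginal Equivalence of Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical latent class (HLC) model explains the dependence among discrete observed variables by a tree of discrete latent variables. Different trees and cardinalities can yield the same set of observed distributions, and the models are then called marginally equivalent. Three operations are known to preserve this set: moving the root, regularizing, and merging adjacent latent nodes that are as large as regularity allows.

We ask whether these operations account for all marginal equivalences, and we prove that they do, for arbitrary trees and cardinalities. The theorem provides a normal form for HLC models and a necessary and sufficient condition for a model to be parsimonious. Its proof also identifies a contraction of the tree that the BIC score with effective dimension recovers consistently. With standard dimension, BIC can select a conflicting tree with probability tending to one.

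## 1. Introduction

A hierarchical latent class (HLC) model is a Bayesian network on a tree in which only the leaves are observed (Zhang, 2004). To learn one, we must choose a tree and a cardinality for each latent variable. No amount of data can separate two choices that represent the same set of distributions. This paper determines when that happens.

For fully observed Bayesian networks, the answer is classical. Equivalence has a graphical characterization (Verma and Pearl, 1990) and is generated by one local operation (Chickering, 1995). For HLC models, several sufficient conditions are known. Zhang (2004) showed that the position of the root is immaterial. Latent variables with too many states can be shrunk or removed, which leads to the *regular* models of Zhang (2004) and Zhang and Kočka (2004). Wang, Zhang and Chen (2008) called a node *saturated* if it attains the regularity bound, and simplified models in which two such nodes are adjacent. Whether this list is complete does not seem to have been asked. A related gap is recorded by Zwiernik (2017, Section 1.3): no necessary and sufficient condition is known for a model to be *parsimonious*, that is, to have the fewest parameters in its equivalence class.

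The classical results that tell trees apart assume a common latent cardinality (Chang, 1996; Allman and Rhodes, 2006; Choi *et al.*, 2011). Related questions have been studied for tree tensor networks, which have neither nonnegativity constraints nor rank constraints at the nodes. Jovcheva *et al.* (2025) treat minimal bond dimensions on a fixed tree. Buczyńska *et al.* (2015) and Garzón Mora and Haase (2026) bound the bond dimensions that one tree needs in order to simulate another. Cohen (2026) recovers a tree from a uniform rank bound and a gap assumption.

We prove that two regular HLC models are marginally equivalent exactly when merging adjacent saturated nodes turns them into the same model. The main difficulty is to recognize the edges of the tree. The usual test compares the rank of a matrix with a known latent cardinality, and here the cardinalities are unknown and unequal. We use instead a closure property of the set of distributions, which mentions no cardinality.

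Section 2 describes regular models as weighted trees, and Section 3 introduces merging and the quantities it preserves. The main theorem is stated in Section 4 and proved in Section 5. Section 6 characterizes parsimonious models, Section 7 treats model selection, and Section 8 concludes.

## 2. HLC Models as Weighted Trees

We fix at least three observed variables. Every variable $X$ has a finite number $|X|\ge2$ of states. For an HLC model $M$, let $\mathcal P(M)$ be the compact set of observed distributions that it represents. Its *standard dimension* $ds(M)$ is its number of free parameters. Its *effective dimension* $de(M)$ is the generic rank of the Jacobian of its parameterization. None of these depends on the root, so we regard models as unrooted, with unlabeled latent nodes. Two models are *marginally equivalent* if $\mathcal P(M)=\mathcal P(M')$.

Following Zhang and Kočka (2004), we call $M$ *regular* if every latent variable $Z$, with neighbors $X_1,\dots,X_k$, satisfies

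$$|Z|\le \frac{\prod_i|X_i|}{\max_i|X_i|},\tag{1}$$

with strict inequality when $k=2$. We use two facts from their Section 3.2. Every irregular model is equivalent to a regular one of smaller standard dimension, and there are only finitely many regular models.

Let $M$ be regular. A latent node with two neighbors has fewer states than either neighbor, so no two such nodes are adjacent. Suppress these nodes to get a tree $T$ whose internal nodes have degree at least three. Write $c_v$ for the cardinality of a node $v$ of $T$. The *bond* $b_e$ of an edge $e=uv$ is the cardinality of the node suppressed on $e$ if there is one, and $\min(c_u,c_v)$ otherwise. The weighted tree determines $M$, because $e$ is subdivided in $M$ exactly when $b_e<\min(c_u,c_v)$.

The bonds at $v$ are the cardinalities of its neighbors in $M$, truncated at $c_v$. This truncation does not affect whether (1) holds, or whether it holds with equality. Hence regular models correspond exactly to the weighted trees in which $b_e\le|Y|$ at each leaf $Y$ and

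$$b_e\le c_v\le\prod_{f\ni v,\ f\ne e}b_f\qquad\text{for every internal node $v$ and every edge $e\ni v$.}\tag{2}$$

We need some tensor notation. Let $E$ be a set of indices, where index $f$ takes the values $0,\dots,b_f-1$. For $A\subseteq E$, let $\Omega_A$ be the set of joint states, and put

$$N_A=\prod_{f\in A}b_f,\qquad \sigma_A=\sum_{f\in A}(b_f-1).$$

A *tensor on $E$* is an array indexed by $\Omega_E$. Its *(nonnegative) rank* is the least number of (nonnegative) product tensors that sum to it. A *split* $A|B$ is a partition of $E$ into two nonempty sets. It *flattens* each tensor into an $\Omega_A\times\Omega_B$ matrix. Two splits *cross* if each side of one meets each side of the other.

Place at each internal node $v$ of $T$ a tensor on the edges at $v$, of nonnegative rank at most $c_v$. Place at each leaf $Y$ a nonnegative $b_e\times|Y|$ matrix. Then *contract*: multiply these arrays and sum over the edge indices. Let $\mathcal C(M)$ be the set of all results.

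**Lemma 1** *$\mathcal C(M)$ is the set of nonnegative multiples of members of $\mathcal P(M)$.*

**Proof**: Up to scale, the joint distributions of all variables of $M$ are the nonzero products of nonnegative matrices, one for each edge of $M$. Summing out the suppressed nodes leaves, on each edge $e=uv$ of $T$, the product of an arbitrary nonnegative $c_u\times b_e$ matrix and an arbitrary nonnegative $b_e\times c_v$ matrix. This is also true if $e$ is not subdivided, since one factor can then be the identity. Assign the two factors to $u$ and $v$. Summing over the states of an internal node $v$ gives an arbitrary sum of $c_v$ nonnegative product tensors. $\square$

Let $\mathcal V(M)$ be the complex Zariski closure of $\mathcal C(M)$. It is irreducible of dimension $de(M)+1$. Nonnegative parameters are Zariski dense among complex ones. So $\mathcal V(M)$ is also the closure of the set of contractions with complex entries and ordinary rank at most $c_v$ at each internal node $v$.

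A *code* is a set of states any two of which differ in at least two indices. The following argument is known; see Montúfar (2013).

**Lemma 2** *Let $|E|\ge2$ and $s=N_E/\max_f b_f$.*

1. *Every nonnegative tensor on $E$ has nonnegative rank at most $s$.*
2. *The indicator tensor of a code $S$ has nonnegative rank $|S|$.*
3. *Any two states that differ in exactly two indices belong to a code of size $s$.*

**Proof**: For the first part, write the tensor as the sum of its $s$ fibers along a largest index. For the second, the support of a nonnegative product summand is a Cartesian product contained in $S$, so it has at most one element. For the third, relabel values so that the two states have the same coordinate sum. Then take all states that have this sum modulo $\max_f b_f$. $\square$

## 3. Saturated Nodes

An internal node $v$ of $T$ is *saturated* if equality holds in (1). By Lemma 2, it can then carry any nonnegative tensor. We say that $v$ *packs* an edge $e\ni v$ if $b_e$ is the product of the other bonds at $v$. Since all bonds are at least 2, three facts follow from (2):

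- A node packs at most one edge.
- If $v$ packs $e$, then $v$ is saturated and $c_v=b_e$.
- If $v$ is saturated and $c_v=b_e$, then $v$ packs $e$.

### 3.1 Merging

Suppose two saturated nodes are adjacent in $M$. To *merge* them is to replace them by one node, adjacent to all their other neighbors, whose cardinality is the right side of (1).

For example, take four binary observed variables, divide them into pairs, and attach the pairs to two adjacent latent nodes with 4 states each. For each of the three pairings, merging gives the latent class model with 8 classes.

The next lemma is essentially the simplification rule of Wang *et al.* (2008).

**Lemma 3** *Merging turns a regular model into a marginally equivalent regular model.*

**Proof**: Let $u$ and $v$ merge into $w$, where $c_u\le c_v$. Then $u$ packs $uv$. So the cardinalities of its other neighbors are smaller than $c_u$ and have product $c_u$.

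The right side of (1) is the least product of all neighboring cardinalities but one. Each such product for $w$ is at least as large as one for $v$, so $c_w\ge c_v$. If a neighbor of $v$ other than $u$ has at least $c_v$ states, then $v$ packs the corresponding edge, and omitting that neighbor shows that $c_w=c_v$. Thus the remaining bonds are unchanged, and the new model is regular.

Any nonnegative tensor at $w$ can be obtained by placing it at $v$ and letting $u$ carry a bijection between the values of $uv$ and the joint states of its other edges. Conversely, $w$ can carry any contraction of nonnegative tensors at $u$ and $v$. Lemma 1 completes the proof. $\square$

### 3.2 Skeletons and Components

An edge between internal nodes of $T$ is *loose* if one of its ends packs it, and *tight* otherwise. A loose edge is never subdivided in $M$. The *skeleton* of $M$ is the leaf-labeled tree obtained by contracting all loose edges, together with the bonds of the remaining edges. The set of nodes of $T$ that make up one internal node of the skeleton is a *cluster*.

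For any connected set $W$ of internal nodes, let $\partial W$ be the set of edges leaving $W$. Contracting only the tensors in $W$ gives a set $\mathcal C_W$ of tensors on $\partial W$, with Zariski closure $\mathcal V_W$.

Let $W$ be a cluster. Assign each of its $|W|-1$ loose edges to an end that packs it. No node is used twice, so exactly one node is left over. We call it the *center*. Working outward from the center, we see that every other node packs its edge toward the center. We call the cluster *saturated* if all its nodes are saturated. In an unsaturated cluster, the center is the unique unsaturated node.

The branches at the center partition $\partial W$ into at least three blocks. Let $\pi$ be this partition and let $c$ be the cardinality of the center. We call $(\pi,c)$ the *component* of $W$. Let $\mathcal C(\pi,c)$ be the set of tensors on $\partial W$ that have nonnegative rank at most $c$ when each block is regarded as a single index. This is the cone of a latent class model on the blocks.

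**Lemma 4** *$\mathcal C_W=\mathcal C(\pi,c)$. This set contains all nonnegative tensors if and only if $W$ is saturated.*

**Proof**: The edge from the center toward a block $B$ has bond $N_B$. The branch beyond that edge therefore contracts to a nonnegative square matrix, which can be a permutation matrix. Applying nonnegative matrices to the indices of a tensor does not increase its nonnegative rank. This proves the equality. The second statement follows from Lemma 2. $\square$

## 4. Marginal Equivalence of HLC Models

A *merged form* of $M$ is a model obtained by merging until no two saturated nodes are adjacent.

**Theorem 1** *Every regular HLC model has a unique merged form. For regular HLC models $M$ and $M'$, the following are equivalent.*

*(a) $M$ and $M'$ are marginally equivalent.*

*(b) They have the same skeleton, and any two corresponding clusters either are both saturated or have the same component.*

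*(c) They have the same merged form.*

To decide whether two arbitrary HLC models are equivalent, one therefore regularizes them, merges, and compares the results. Only integer arithmetic on cardinalities is needed.

As an example, take binary variables $Y_1,\dots,Y_7$. Attach $Y_1,Y_2,Y_3$ to a node with 8 states. Attach that node and $Y_4,\dots,Y_7$ to a node with 10 states. There is one cluster, and it is unsaturated. By the theorem, exactly three other regular models are equivalent to this one. Each inserts a node with 4 states above two of $Y_1,Y_2,Y_3$.

A merge always creates a saturated node, so we also obtain the following.

**Corollary 1** *If (1) is strict at every latent node of $M$, then no other regular model is marginally equivalent to $M$. In particular, $M$ is parsimonious.*

## 5. Proof of Main Result

We first show that $\mathcal V(M)$ determines the skeleton. We then use nonnegativity to determine the components.

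### 5.1 Encodings and Seams

Fix an edge $f$ and one of its sides. At each internal node on that side, (2) lets us inject the values of the edge toward $f$ into the joint states of the other edges. The indicator tensor of this injection has nonnegative rank at most $c_v$. We can choose injections at the leaves as well. The composite injects the values of $f$ into the joint states of the observed variables on that side. We call it an *encoding*; this is the construction in Lemma 3 of Zhang and Kočka (2004). An encoding can also be stopped at the boundary of any subtree.

For a nonempty proper set $A$ of observed variables, let $\rho(A)$ be the largest rank of the flattening $A|A^c$ on $\mathcal V(M)$. It has three simple properties.

- We have $\rho(A)\ge2$, because $M$ can copy one bit to all the leaves.
- If deleting some edges separates $A$ from $A^c$, then $\rho(A)$ is at most the product of their bonds.
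- If $A$ is one side of an edge $e$, then $\rho(A)=b_e$. To see this, use encodings on both sides.

Call a split $A|B$ a *seam* of a set $\mathcal V$ of tensors if, for flattenings along $A|B$,

$$PKQ\in\mathcal V\quad\text{for all }P,Q\in\mathcal V\text{ and all complex }\Omega_B\times\Omega_A\text{ matrices }K.$$

Equivalently, $\mathcal V$ contains every matrix whose column space lies in that of some member and whose row space lies in that of some member.

The split given by an edge $e$ of $T$ is a seam of $\mathcal V(M)$. Indeed, contractions factor through $e$ as $P=GH^T$ and $Q=G'H'^T$. Then $PKQ=G(H^TKG')H'^T$, and the middle $b_e\times b_e$ matrix can be absorbed at one end of $e$. The property passes to the closure.

The next lemma lets us work inside a subtree. For $f\in\partial W$, let $L_f$ be the set of observed variables beyond $f$.

**Lemma 5** *Let $W$ be a connected set of internal nodes.*

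1. *$\mathcal C_W$ is the set of tensors $(\bigotimes_f h_f)P$, where $P\in\mathcal C(M)$ and each $h_f$ is a nonnegative $b_f\times|\Omega_{L_f}|$ matrix. The same holds for $\mathcal V_W$ and $\mathcal V(M)$ with complex matrices.*
2. *If a seam of $\mathcal V(M)$ divides none of the sets $L_f$, then the split it induces on $\partial W$ is a seam of $\mathcal V_W$.*

**Proof**: The branch beyond $f$ and the matrix $h_f$ together form a $b_f\times b_f$ matrix, which can be absorbed into $W$. This gives one inclusion. For the other, let $\iota_f$ be the 0–1 matrix of an encoding beyond $f$, and put $\iota=\bigotimes_f\iota_f$. Then $\iota$ maps $\mathcal C_W$ into $\mathcal C(M)$, and $\iota^T\iota$ is the identity. Both inclusions extend to the closures.

For the second part, write $\iota P=\iota_AP\iota_B^T$ along the split. For $P,Q\in\mathcal V_W$,

$$\iota(PKQ)=(\iota P)(\iota_BK\iota_A^T)(\iota Q)\in\mathcal V(M).$$

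Now apply $\iota^T$. $\square$

A seam forces large ranks along the splits that cross it.

**Lemma 6** *Suppose $\mathcal V$ contains all tensors of rank at most $b$, where $b\ge2$. If a seam $A|B$ of $\mathcal V$ crosses a split $C|D$ with $N_C,N_D>b$, then some member of $\mathcal V$ has rank $b+1$ along $C|D$.*

**Proof**: Let $p_0$ be the all-zero state. Let $p_1$ be 1 on $A$ and 0 on $B$, and let $p_2$ be 0 on $A$ and 1 on $B$. Since the splits cross, these three states have distinct restrictions to $C$ and distinct restrictions to $D$. Extend them to $b+1$ states with the same property, and let $R$ be the indicator tensor of these states. It has rank $b+1$ along $C|D$.

Now flatten $R$ along $A|B$. The states $p_0$ and $p_2$ lie in one row. Permute the columns so that these two entries move to states that differ in a single index. Together they then form one product tensor. The resulting tensor $P$ has rank at most $b$, so it lies in $\mathcal V$, and it has the same column space as $R$. Permuting rows and using $p_0,p_1$ gives a tensor $Q\in\mathcal V$ with the same row space as $R$. Hence $R\in\mathcal V$. $\square$

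### 5.2 Proof of Theorem 1

Call a split of the observed variables *strong* if each of its sides $S$ has at least two elements and satisfies

$$\rho(S)<\rho(S_1)\rho(S_2)\quad\text{for every split }S_1|S_2\text{ of }S.$$

We will prove four claims. In the first three, "seam" means a seam of $\mathcal V(M)$.

**Claim 1**: The split of a tight edge is strong.

**Claim 2**: No seam crosses the split of a tight edge.

**Claim 3**: A strong seam that no seam crosses is the split of a tight edge.

**Claim 4**: If two unsaturated clusters with the same boundary satisfy $\mathcal C(\pi,c)=\mathcal C(\pi',c')$, then $(\pi,c)=(\pi',c')$.

By Claims 1–3, the tight edges correspond exactly to the strong seams that no seam crosses. Selecting the uncrossed splits follows the pattern of Cunningham and Edmonds (1980). A leaf-labeled tree without nodes of degree two is determined by its splits (Semple and Steel, 2003), and the bonds are values of $\rho$. Therefore

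$$\mathcal V(M)=\mathcal V(M')\ \Longrightarrow\ M\text{ and }M'\text{ have the same skeleton.}\tag{3}$$

Assume (a). By Lemma 1 and (3), the skeletons agree. By Lemma 5, corresponding clusters have the same cone. Lemma 4 and Claim 4 then give (b).

Next consider any merged form of $M$. By Lemma 3 it is equivalent to $M$, so it is related to $M$ as in (b). Each of its saturated clusters is a single node, whose cardinality is fixed by its bonds. In each unsaturated cluster, the nodes other than the center are saturated and hence pairwise nonadjacent. Such a cluster consists of the center and one packing node for each block with at least two elements. So the merged form is determined by the data in (b). This proves its uniqueness and shows that (b) implies (c).

Finally, (c) implies (a) by Lemma 3. $\square$

### 5.3 Proof of Claim 1

Let $e$ be a tight edge with bond $b$, let $u$ be one of its ends, and let $A$ be the set of observed variables on the side of $u$. Suppose $\rho(A_1)\rho(A_2)\le b$ for some split $A_1|A_2$ of $A$.

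Fix encodings beyond the other edges at $u$. They identify the joint states of those edges with a set $\Sigma\subseteq\Omega_A$. Since $e$ is tight, $|\Sigma|>b$. Every $b$-element subset $I\subset\Sigma$ is the image of an encoding of $e$. Combine it with an encoding on the other side. We get a member of $\mathcal V(M)$ that is the indicator of $b$ states, whose restrictions to $A$ form $I$ and whose restrictions to $A^c$ are distinct.

Let $I_j$ be the projection of $I$ to $\Omega_{A_j}$. Along $A_j|A_j^c$, this tensor has at most one nonzero entry in each column, so its rank is $|I_j|$. Thus

$$b=|I|\le|I_1||I_2|\le\rho(A_1)\rho(A_2)\le b.$$

It follows that every such $I$ equals $I_1\times I_2$, with $|I_j|=\rho(A_j)\ge2$.

Deleting one element of $I$ does not change its projections. Replace that element by one from $\Sigma\setminus I$. The new set is also the product of its projections, so it contains the deleted element. This is a contradiction. $\square$

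### 5.4 Proof of Claim 2

Suppose a seam $A|B$ crosses a tight edge. An edge lying between two crossed edges is also crossed. So the crossed edges form a subtree, with a set $W$ of internal nodes. We call its edges *inner*.

For $f\in\partial W$, the side of $f$ containing $W$ includes a side of a crossed edge, so it meets both $A$ and $B$. Since $f$ is not crossed, $L_f$ lies within $A$ or within $B$. By Lemma 5, $\mathcal V_W$ has a seam that crosses every inner edge.

An inner edge $g$ gives a split $C_g|D_g$ of $\partial W$. Encodings show that

$$b_g\le\min(N_{C_g},N_{D_g}),\tag{4}$$

and that the inequality is strict if $g$ is tight. Among the inner edges for which (4) is strict, choose $e$ with the least bond $b$.

We show that $\mathcal V_W$ contains every tensor

$$\sum_{t=0}^{b-1}\ \bigotimes_{f\in\partial W}x_{t,f}.\tag{5}$$

Let $W'$ be the set of nodes reachable from the ends of $e$ along inner edges of bond at least $b$. Every node of $W'$ has cardinality at least $b$.

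Consider an inner edge $g$ leaving $W'$. Its bond is less than $b$, so (4) is an equality for $g$. Its near side includes a side of $e$ and has more than $b$ states. Hence its far side has exactly $b_g$ states, and an encoding from $g$ to that part of $\partial W$ is a bijection. Fix these bijections.

Give each node of $W'$ a sum of $b$ product tensors. The $t$-th summand has the following factors:

- on an edge within $W'$, the $t$-th unit vector;
- on an edge $f\in\partial W$, the vector $x_{t,f}$;
- on an inner edge leaving $W'$, the preimage under its bijection of the product of the vectors $x_{t,f}$ beyond it.

The contraction is (5). So $\mathcal V_W$ contains all tensors of rank at most $b$. By Lemma 6, some member of $\mathcal V_W$ has rank $b+1$ along $C_e|D_e$. This is impossible, because $b_e=b$. $\square$

### 5.5 Proof of Claim 3

We first treat a single latent node.

**Lemma 7** *Let $\mathcal V$ be the closure of the set of tensors of rank at most $c$. A split $A|B$ with $|A|,|B|\ge2$ and $2\le c<\min(N_A,N_B)$ is not a seam of $\mathcal V$.*

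**Proof**: Product tensors on $A$ form an irreducible cone of dimension $\sigma_A+1$ that spans the whole space. Choose general product tensors $y_1,\dots,y_c$ on $A$. Let $U$ be their span, and let $T_i$ be the tangent space to the cone at $y_i$.

The differential of the map $(y_1,\dots,y_c)\mapsto U$ into the Grassmannian has image $\bigoplus_i(T_i+U)/U$. We have $y_i\in T_i$, and adding a general product tensor enlarges any proper subspace. So $\dim(T_i+U)=\min(\sigma_A+c,N_A)$. The spans $U$ therefore form a family of dimension $c\min(\sigma_A,N_A-c)$. The same reasoning applies to the spans $U'$ of $c$ general product tensors $z_i$ on $B$.

Suppose $A|B$ is a seam. Since $\sum_i y_i\otimes z_i\in\mathcal V$, every matrix with column space $U$ and row space $U'$ belongs to $\mathcal V$. For each pair $(U,U')$ these matrices have dimension $c^2$, and different pairs give disjoint sets. On the other hand, $\dim\mathcal V\le c(\sigma_A+\sigma_B+1)$. Hence

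$$\min(\sigma_A,N_A-c)+\min(\sigma_B,N_B-c)+c\le\sigma_A+\sigma_B+1.\tag{6}$$

We have $N_A\ge2\sigma_A\ge\sigma_A+2$, and $N_A=2\sigma_A$ only when $A$ has two indices, one of them binary. Indeed, $N_A-2\sigma_A=(a-2)(a'-2)$ for two indices of sizes $a,a'$, and each further index strictly increases the difference. The same holds for $B$.

If the first minimum in (6) were $\sigma_A$, we would get $\min(\sigma_B+c,N_B)\le\sigma_B+1$, which is false. Likewise, the second minimum is not $\sigma_B$. So (6) gives

$$c+1\ge(N_A-\sigma_A)+(N_B-\sigma_B)\ge\frac{N_A+N_B}{2}\ge c+1.$$

Equality holds throughout. Thus $A$ and $B$ each consist of two indices of sizes $2$ and $m$, where $2m=c+1$. Pair the binary index of each side with the other index of the opposite side. This gives a split that crosses $A|B$ and has $c+1$ states on each side. By Lemma 6, a member of $\mathcal V$ has a flattening of rank $c+1$, which is impossible. $\square$

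**Proof of Claim 3**: Let $A|B$ be a strong seam that no seam crosses. In particular, it crosses no edge of $T$.

Suppose it is the split of an edge $e$. Both ends of $e$ are internal. If the end $u$ on the side of $A$ packs $e$, let $A_1$ be the set of leaves beyond one other edge at $u$, and let $A_2=A\setminus A_1$. Then $\rho(A_1)\rho(A_2)\le b_e=\rho(A)$, although the split is strong. The same argument applies to the other end. So $e$ is tight.

Now suppose $A|B$ is not the split of any edge. Then each edge has exactly one side that lies within $A$ or within $B$. Direct the edge away from that side. The tree has a sink $v$, which is internal. Each branch at $v$ lies within $A$ or within $B$, so we get a split $A_0|B_0$ of the edges at $v$. Both parts have at least two elements, since $A|B$ is not the split of an edge.

Separating one branch of $A$ from the others gives $\rho(A)<\rho(A_1)\rho(A_2)\le N_{A_0}$. Similarly, $\rho(A)=\rho(B)<N_{B_0}$. Encodings beyond the edges at $v$ show that $\rho(A)\ge\min(c_v,N_{A_0},N_{B_0})$. Hence $c_v<\min(N_{A_0},N_{B_0})$. But $A_0|B_0$ is a seam of $\mathcal V_{\{v\}}$ by Lemma 5, contradicting Lemma 7. $\square$

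### 5.6 Proof of Claim 4

Suppose a block $B$ of $\pi'$ contains indices $i$ and $j$ from different blocks of $\pi$. Choose two states that differ exactly at $i$ and $j$. Regard the blocks of $\pi$ as single indices. Since $(\pi,c)$ is unsaturated, Lemma 2 provides a code of size $c+1$ that contains both states. Its indicator tensor $R$ is not in $\mathcal C(\pi,c)$.

Apply a permutation of $\Omega_B$ after which the two chosen states differ in only one index. The image of $R$ is a sum of $c$ nonnegative product tensors, so it lies in $\mathcal C(\pi,c)=\mathcal C(\pi',c')$. This cone is invariant under permutations of $\Omega_B$, because $B$ is a block of $\pi'$. Hence it contains $R$, a contradiction.

So $\pi'$ refines $\pi$, and by symmetry $\pi=\pi'$. If $c<c'$, the indicator of a code of size $c+1$ lies in one cone but not in the other. The case $c'<c$ is symmetric. Hence $c=c'$. $\square$

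## 6. Parsimonious Models

A parsimonious model must be regular. The converse fails: in the example of Section 3.1, the latent class model has 39 parameters and the three other models have 31. Theorem 1 lets us minimize over a whole equivalence class.

For a set $B$ of edges, put $g(B)=N_B\sigma_B$ if $|B|\ge2$, and $g(B)=0$ if $|B|=1$. A saturated cluster *realizes* a split $B|B'$ of its boundary in either of two cases:

- It is one node of cardinality $N_{B'}$, and $|B|=1$.
- It has two nodes, with boundary edges $B$ and $B'$ and cardinalities $N_B$ and $N_{B'}$ respectively.

**Theorem 2** *A regular HLC model is parsimonious if and only if both of the following hold.*

1. *In each unsaturated cluster, every node other than the center is adjacent to the center.*
2. *Each saturated cluster $W$ realizes a split that minimizes $g(B)+g(B')$ over all splits $B|B'$ of $\partial W$.*

**Proof**: The number $ds(M)+1$ is the sum of $|X||X'|$ over the edges $XX'$ of $M$, minus the sum of $(\deg Z-1)|Z|$ over its latent nodes. In terms of $T$, this reads

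$$ds(M)+1=\sum_{v\text{ internal}}c_v\Big(1+\sum_{e\ni v}(b_e-1)\Big)+\sum_{Y}b_Y|Y|-\sum_e\varepsilon_e.\tag{7}$$

Here $b_Y$ is the bond at the leaf $Y$. The term $\varepsilon_e$ is $b_e^2$ if an end of $e$ has cardinality $b_e$, and $b_e$ otherwise.

For a skeleton edge $f$, the value $\varepsilon_f$ is the same in all equivalent regular models. To see this, consider an end $v$ of $f$ in a cluster $W$. If $v$ is not the center, then $c_v>b_f$. If $W$ is unsaturated, then $c_v=b_f$ exactly when $\{f\}\in\pi$ and $c=b_f$. If $W$ is saturated, then $c_v=b_f$ exactly when $b_f=N_{\partial W\setminus\{f\}}$. In one direction, $v$ is the center and packs $f$. In the other, (2) and encodings give $b_f\le c_v\le N_{\partial W\setminus\{f\}}$.

So on an equivalence class, $ds$ is a constant plus the sum over clusters of

$$\kappa(W)=\sum_{v\in W}c_v\Big(1+\sum_{e\ni v}(b_e-1)\Big)-\sum_{e\text{ loose in }W}b_e^2.$$

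Replacing a cluster by another with the same cone gives an equivalent regular model. By Theorem 1, we may therefore minimize each $\kappa(W)$ separately.

Charge each loose edge to its end farther from the center. A node $v$ other than the center then contributes $c_v\sum(b_e-1)$, summed over its edges leading away from the center. Since $N_S-1>\sigma_S$ whenever $|S|\ge2$, we get

$$\kappa(W)\ge c\Big(1+\sum_{B\in\pi}(N_B-1)\Big)+\sum_{B\in\pi}g(B).\tag{8}$$

Equality holds exactly when all other nodes are adjacent to the center. For an unsaturated cluster, $(\pi,c)$ is fixed, and the first condition follows.

For a saturated cluster, let $B$ be a block with the largest $N_B$, and let $B'=\partial W\setminus B$. Then $c=N_{B'}$ and $|B'|\ge2$, so (8) yields

$$\kappa(W)\ge N_{\partial W}+g(B)+g(B').$$

Equality holds only if $W$ realizes $B|B'$. Conversely, direct substitution shows that any cluster realizing a split has this cost.

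It remains to show that a minimizing split $B|B'$ can be realized. No boundary bond exceeds the product of the others, so we may name the sides so that $N_B\le N_{B'}$ and $|B'|\ge2$. If some $f\in B'$ had $b_f>N_B$, then $b_f-1>\sigma_B$, and

$$g(\{f\})+g(\partial W\setminus\{f\})=\frac{N_{\partial W}}{b_f}\big(\sigma_B+\sigma_{B'}-(b_f-1)\big)<N_{B'}\sigma_{B'}=g(B').$$

This contradicts minimality. So a node of cardinality $N_{B'}$, with the edges in $B'$ and one further edge of bond $N_B$, satisfies (2) and is saturated. If $|B|\ge2$, attach to that further edge a node that packs it and has boundary edges $B$. The result realizes $B|B'$. $\square$

The minimization in the second condition is NP-hard when cardinalities are written in binary. We reduce from the NP-complete problem of dividing integers $a_1,\dots,a_k\ge2$ into two groups with equal products (Ng *et al.*, 2010). We may assume that $\prod_i a_i=r^2$ for an integer $r\ge3$. Put $\sigma=\sum_i(a_i-1)$ and $q=r\sigma+2$. Consider the saturated latent class model with observed cardinalities $a_1,\dots,a_k,q,q$.

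An equal division gives a split of value $qr(2q-2+\sigma)<(2r+1)q(q-1)$. Any other split that separates the two $q$'s has value at least $(2r+1)q(q-1)$. This is because two unequal integers with product $r^2$ sum to at least $2r+1$, and, for a singleton side, because $r^2\ge2r+1$. A split that keeps the two $q$'s together has value at least $2q^2(q-1)$, which is larger still. So the least standard dimension in the equivalence class decides the instance.

## 7. Consequences for Model Selection

For a sample of size $n$, the BIC score of $M$ is its maximized loglikelihood minus $\frac12ds(M)\log n$. The BICe score uses $de(M)$ in place of $ds(M)$.

Zhang and Kočka (2004) observed that effective dimension cannot decrease under model inclusion. By (3) and irreducibility, it increases strictly whenever the skeleton changes. The usual argument for penalized likelihood (cf. Haughton, 1988) then gives a consistency statement.

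**Theorem 3** *Let data be sampled independently from a regular HLC model $M$. For almost all parameter values, with probability tending to one, every regular model that maximizes BICe has the same skeleton as $M$.*

**Proof**: There are finitely many regular models $M'$. If $\mathcal V(M)\not\subseteq\mathcal V(M')$, the parameters of $M$ that map into $\mathcal V(M')$ form a null set. Discard these sets, and let $p$ be the true distribution. We may assume that $p$ is strictly positive.

If $p\notin\mathcal P(M')$, compactness and Pinsker's inequality show that the maximized loglikelihood of $M'$ falls below the unrestricted maximum by an amount of order $n$. If $p\in\mathcal P(M')$, it lies between the loglikelihood of $p$ and the unrestricted maximum, and these differ by $O_P(1)$.

So with probability tending to one, a maximizer $M'$ represents $p$ and has $de(M')\le de(M)$. The first property gives $\mathcal V(M)\subseteq\mathcal V(M')$, and the second forces equality. Now apply (3). $\square$

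Zhang and Kočka gave an example in which BIC omits a latent node with two neighbors. In fact, BIC can also group the observed variables wrongly.

Let $Y_1,Y_2$ have 3 states and let $Y_3,Y_4$ have 5. In $M$, attach the first pair to a node with 8 states and the second pair to an adjacent node with 25 states. The edge $12|34$ is tight, and $ds(M)=431$. In $M'$, attach $Y_1,Y_3$ and $Y_2,Y_4$ to two adjacent nodes with 15 states each. This model represents every distribution, and $ds(M')=404$.

The model $M$ represents the uniform distribution on

$$\{y:\ y_1+y_2+y_3+y_4\equiv0 \pmod 5,\ \ (y_1,y_2)\ne(1,1)\}.$$

By Lemma 2, this distribution has nonnegative rank 40. When $(Y_1,Y_2)$ is treated as one index, its nonnegative rank is at least 25: keeping five values of that index with distinct sums leaves a code of size 25. Both lower bounds persist on a nonempty open set of parameters. For almost all parameters in that set, the distribution $p$ also has flattening ranks $3,3,5,5$ at the leaves and 8 along $12|34$.

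Consider a regular model that represents $p$. If its tree is a star, (7) gives $ds\ge13\cdot40-1=519$. If its tree has the split $12|34$, with bond $b\ge8$ and cardinalities $c_u\ge b$ and $c_v\ge25$, then (7) gives

$$ds\ge4c_u+(b+8)c_v-1\ge431.$$

By the likelihood estimates in the last proof, BIC prefers $M'$ to all these models, and to all models that do not represent $p$, with probability tending to one. So on a parameter set of positive measure, BIC selects the split $13|24$ or $14|23$, while BICe selects the true split $12|34$.

## 8. Concluding Remarks

We have shown that moving the root, regularizing, and merging adjacent saturated nodes generate all marginal equivalences among HLC models. This gives each equivalence class a normal form and determines its parsimonious members. The skeleton depends only on the Zariski closure of a model, which is why BICe recovers it.

Two related problems are not settled here. The first is to characterize inclusion between HLC models. The second is to decide when two different components have the same Zariski closure. Claim 4 does not answer it, because its proof uses nonnegativity. That problem is close to the question of Gesmundo, Han and Lovitz (2024) about the linear symmetries of secant varieties.
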